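\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amsfonts}

\newcommand{\de}{\mathrm{d}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\mQ}{\mathcal{Q}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\back}{\par\smallskip\noindent\hangindent5mm\hangafter1\relax}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{A short proof of the efficiency of unbiased estimators for the invariant distribution function of a diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kutoyants introduced a class of unbiased estimators, indexed by a weight function, for the invariant distribution function of an ergodic diffusion. Negri proved that they are asymptotically efficient for the integrated mean square error. We deduce her theorem from one identity: for every weight, the estimator is the empirical distribution function plus a boundary term. No Poisson equation has to be solved and no earlier efficiency result is used. As a complement, we show that one hypothesis of the theorem can be dropped, and that no estimator of the class has smaller risk than the empirical distribution function.
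\end{abstract}

\noindent{\bf Key words:} ergodic diffusion, invariant distribution function, asymptotic efficiency.

\section{Introduction}

Suppose that a stationary ergodic diffusion with unknown drift is observed on $[0,T]$, and that its invariant distribution function is to be estimated. The first candidate is the empirical distribution function $\hat F_T$. Its asymptotic efficiency was proved at a fixed point by Kutoyants (1997), for the uniform norm by Negri (1998), and for the integrated mean square error by Kutoyants and Negri (2001). Kutoyants (2004) proposed other unbiased estimators $\tilde F_T$, which contain a stochastic integral and depend on a weight $h$. Negri (2006, Theorem 4; journal version 2010) proved that they too are efficient for the integrated mean square error.

Her proof is the only one we know of. It splits the error into a time integral and a Wiener integral, and solves a Poisson equation whose right-hand side involves the drift, $h$ and $h'$. An integration by parts on a half-line, which uses a decay condition at $-\infty$, breaks the solution into two pieces. After the It\^o formula is applied, the contribution of one piece cancels the original Wiener integral.

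Here these steps are replaced by Lemma \ref{lem}, whose proof is three lines long. It states that, for an explicit function $G_x$,
$$
\tilde F_T(x)=\hat F_T(x)+\frac{G_x(X_T)-G_x(X_0)}{T}.
$$
So the weight affects only a boundary term, and in the analysis we may change it. When the weight is the derivative of the scale function, the drift disappears and only a Wiener integral is left. The risk is then given by the It\^o isometry.

Removing a stochastic integral from an estimator by the It\^o formula is a familiar device (see for instance Kutoyants and Yoshida, 2007, equation (22)), and we claim no priority for it. The representations that we reach are also known. Formula \eqref{edf} underlies the earlier work on $\hat F_T$ (compare equation (11) of the same paper). Formula \eqref{rep} and the way of concluding from it are in Negri (2006). Our contribution is to obtain both from a single identity, by a change of weight.

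Section 2 describes the model and Section 3 the notion of efficiency. Section 4 contains Negri's theorem and its whole proof. The remaining sections are complements: Section 5 computes the risk exactly, and Section 6 gives two examples.

\section{Preliminaries}

The observed process solves
\begin{equation}
\de X_t=S(X_t)\,\de t+\sigma(X_t)\,\de W_t,\qquad 0\le t\le T,
\label{sde}
\end{equation}
where $W$ is a Wiener process independent of $X_0$. The coefficients are Borel functions; $\sigma$ is known and $S$ is not. The derivative of the scale function is
$$
p_S(y)=\exp\Big\{-2\int_0^y\frac{S(v)}{\sigma^2(v)}\,\de v\Big\}.
$$
All drifts are assumed to satisfy two standard conditions.

\medskip
$\mathcal{ES}$. {\em $S$ is locally bounded, $\sigma^2$ is continuous and positive, and $yS(y)+\sigma^2(y)\le A(1+y^2)$ on $\bR$ for some constant $A$.}

$\mathcal{RP}$. {\em $\int_0^yp_S(v)\,\de v\to\pm\infty$ as $y\to\pm\infty$, and $G(S)=\int_\bR\frac{\de v}{\sigma^2(v)p_S(v)}$ is finite.}

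\medskip\noindent
Then \eqref{sde} has a weak solution, unique in law, which is ergodic with invariant density and distribution function
$$
f_S(y)=\frac1{G(S)\sigma^2(y)p_S(y)},\qquad F_S(x)=\int_{-\infty}^xf_S(y)\,\de y
$$
(see Kutoyants, 2004, Chapter 1). As in Negri (2006), $X_0$ has density $f_S$, so that $X$ is stationary. We write $\bE_S$ for expectation under the drift $S$, $\xi$ for a random variable with density $f_S$, and
$$
\Delta u=u(X_T)-u(X_0)
$$
for the increment of a function $u$ along the path.

We use the It\^o formula in the following form. If $u$ is differentiable and $u'$ is locally Lipschitz, then almost surely
\begin{equation}
\Delta u=\int_0^Tu'(X_t)\,\de X_t+\frac12\int_0^T(\sigma^2u'')(X_t)\,\de t,
\label{ito}
\end{equation}
where $u''$ is any Borel version of the almost everywhere derivative of $u'$. This is the It\^o--Tanaka formula combined with the occupation times formula (Revuz and Yor, 1999, Chapter VI, Theorem 1.5 and Corollary 1.6). Since $S$ may be discontinuous, the original proof needs this form as well.

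\section{The asymptotic global bound}

Fix a finite measure $\nu$ on $\bR$. For a family of random variables $Z_x$, $x\in\bR$, put
$$
\|Z_x\|_S=\Big(\int_\bR\bE_SZ_x^2\;\nu(\de x)\Big)^{1/2},
$$
where $x$ on the left is a dummy variable. The risk of an estimator $\bar F_T$ is
$$
\rho_T(\bar F_T,F_S)=T\,\|\bar F_T(x)-F_S(x)\|_S^2 .
$$
The empirical distribution function is $\hat F_T(x)=\frac1T\int_0^T\chi_{\{X_t<x\}}\,\de t$. Define
$$
H_{x,S}(y)=2\int_0^y\frac{F_S(v\wedge x)-F_S(v)F_S(x)}{\sigma^2(v)f_S(v)}\,\de v,
\qquad
\rho_*(S)=\|(\sigma H_{x,S}')(\xi)\|_S^2 .
$$
Let $\mS$ be a class of drifts, let $S_*\in\mS$, and put
$V_\delta=\{S\in\mS:\sup_y|S(y)-S_*(y)|<\delta\}$.
Two conditions concern the model near $S_*$.

\medskip
$\mQ_1$. {\em $\sup_{S\in V_\delta}\rho_*(S)<\infty$ for some $\delta>0$.}

$\mQ_2$. {\em $\sup_{S\in V_\delta}\|H_{x,S}(\xi)\|_S<\infty$ for some $\delta>0$.}

\medskip
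Our results hold for every class $\mS$, in particular for the nonparametric class $\mS_\sigma^*$ of Negri (2006, Section 3). For that class and under $\mQ_1$, the bound of Kutoyants and Negri (2001) reads
$$
\liminf_{\delta\to0}\,\liminf_{T\to\infty}\,\inf_{\bar F_T}\,\sup_{S\in V_\delta}\rho_T(\bar F_T,F_S)\ge\rho_*(S_*).
$$
We do not use this bound. It only explains the following terminology.

\begin{definition}
An estimator $\bar F_T$ is {\em asymptotically efficient} at $S_*$ if
$$
\liminf_{\delta\to0}\,\liminf_{T\to\infty}\,\sup_{S\in V_\delta}\rho_T(\bar F_T,F_S)=\rho_*(S_*).
$$
\end{definition}

\section{A class of unbiased estimators}

Given a positive, continuously differentiable weight $h$, put
\begin{align*}
K_x(y)&=\int_y^x\frac{\de v}{\sigma^2(v)h(v)}, &
R_x(y)&=2\chi_{\{y<x\}}K_x(y)h(y),\\
G_x(y)&=\int_0^yR_x(v)\,\de v, &
N_x(y)&=\chi_{\{y<x\}}K_x(y)h'(y)\sigma^2(y).
\end{align*}
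The corresponding estimator of Kutoyants (2004) is
\begin{equation}
\tilde F_T(x)=\frac1T\int_0^TR_x(X_t)\,\de X_t+\frac1T\int_0^TN_x(X_t)\,\de t .
\label{est}
\end{equation}
These formulas still make sense when $h$ is only positive and locally Lipschitz. They also make sense at $x=+\infty$ if $K_\infty$ is finite. The lemma covers both extensions.

\begin{lemma}\label{lem}
For each such $h$ and $x$, almost surely,
$T\tilde F_T(x)=T\hat F_T(x)+\Delta G_x$.
\end{lemma}

\begin{proof}
The function $G_x'=R_x=2h\max(K_x,0)$ is locally Lipschitz. Since $\sigma^2hK_x'=-1$, the product rule gives $\frac12\sigma^2(y)G_x''(y)=N_x(y)-\chi_{\{y<x\}}$ for almost every $y$. Take $u=G_x$ in \eqref{ito}.
\end{proof}

In particular $\tilde F_T$ has a version that is jointly measurable in $x$ and the path, and $\tilde F_T(x)$ is unbiased whenever $G_x(\xi)$ is integrable. Efficiency requires one condition on the weight.

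\medskip
$\mQ_3$. {\em $\sup_{S\in V_\delta}\|G_x(\xi)\|_S<\infty$ for some $\delta>0$.}

\begin{theorem}[Negri, 2006]\label{main}
Assume $\mQ_1$, $\mQ_2$ and $\mQ_3$, and assume that $\rho_*$ is continuous at $S_*$ for the uniform distance. Then $\tilde F_T$ is asymptotically efficient at $S_*$. More precisely,
$$
\lim_{\delta\to0}\,\lim_{T\to\infty}\,\sup_{S\in V_\delta}\rho_T(\tilde F_T,F_S)=\rho_*(S_*).
$$
\end{theorem}

\begin{proof}
Take $\delta$ small enough for the three conditions, and let $S\in V_\delta$. Mark with $\circ$ the functions built from the weight $h^\circ=G(S)p_S=1/(\sigma^2f_S)$. Then $K_x^\circ(y)=F_S(x)-F_S(y)$, which is finite also for $x=+\infty$. Moreover $\sigma^2(h^\circ)'=-2Sh^\circ$, so $N_x^\circ=-SR_x^\circ$. The drift therefore cancels in \eqref{est}, and Lemma \ref{lem} becomes
\begin{equation}
T\hat F_T(x)=\int_0^T(\sigma R_x^\circ)(X_t)\,\de W_t-\Delta G_x^\circ,\qquad -\infty<x\le+\infty .
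\label{scale}
\end{equation}
From \eqref{scale} subtract $F_S(x)$ times the same equality at $+\infty$. Since $\hat F_T(\infty)=1$ and
$$
F_S(x)R_\infty^\circ(y)-R_x^\circ(y)=2h^\circ(y)\big[F_S(x\wedge y)-F_S(x)F_S(y)\big]=H_{x,S}'(y),
$$
we get
\begin{equation}
T\big(\hat F_T(x)-F_S(x)\big)=\Delta H_{x,S}-\int_0^T(\sigma H_{x,S}')(X_t)\,\de W_t .
\label{edf}
\end{equation}
Lemma \ref{lem} for the given weight $h$ turns this into
\begin{equation}
\sqrt T\big(\tilde F_T(x)-F_S(x)\big)=\frac{\Delta G_x+\Delta H_{x,S}}{\sqrt T}-\frac1{\sqrt T}\int_0^T(\sigma H_{x,S}')(X_t)\,\de W_t .
\label{rep}
\end{equation}
By stationarity, $\mQ_1$ and the It\^o isometry, the last term has norm $\rho_*(S)^{1/2}$. Both $X_0$ and $X_T$ are distributed as $\xi$, so the triangle inequality gives
$$
\big|\rho_T(\tilde F_T,F_S)^{1/2}-\rho_*(S)^{1/2}\big|
\le\frac{2\|G_x(\xi)\|_S+2\|H_{x,S}(\xi)\|_S}{\sqrt T}.
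$$
By $\mQ_2$ and $\mQ_3$ the numerator is bounded on $V_\delta$. Hence $\sup_{V_\delta}\rho_T(\tilde F_T,F_S)$ tends to $\sup_{V_\delta}\rho_*$ as $T\to\infty$. By continuity, this tends to $\rho_*(S_*)$ as $\delta\to0$.
\end{proof}

\section{The exact risk}

More can be said with one further classical fact. A regular one-dimensional diffusion has a symmetric transition density with respect to its speed measure (It\^o and McKean, 1965, Section 4.11). Here the speed measure is proportional to $f_S(y)\,\de y$, so the stationary paths $(X_t)_{t\le T}$ and $(X_{T-t})_{t\le T}$ have the same law. The way we use this symmetry comes from the forward--backward decomposition of Lyons and Zheng (1988). The convergence of the risk of $\hat F_T$ stated below belongs to the theory of Kipnis and Varadhan (1986) for reversible processes; we give a direct proof.

\begin{theorem}\label{exact}
If $\rho_*(S)<\infty$, then for every $T>0$
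\begin{equation}
\begin{aligned}
\rho_T(\tilde F_T,F_S)&=\rho_T(\hat F_T,F_S)+T^{-1}\|\Delta G_x\|_S^2,\\
\rho_T(\hat F_T,F_S)&=\rho_*(S)-T^{-1}\|\Delta H_{x,S}\|_S^2,
\end{aligned}
\label{risks}
\end{equation}
and $\rho_T(\hat F_T,F_S)\to\rho_*(S)$ as $T\to\infty$. Moreover, Theorem \ref{main} remains true without $\mQ_2$.
\end{theorem}

\begin{proof}
Time reversal preserves every integral $J=\int_0^Tg(X_t)\,\de t$ with $g$ locally bounded, and changes the sign of every increment $\Delta u$. So $J+\Delta u$ and $J-\Delta u$ have the same law, and the parallelogram identity gives
\begin{equation}
\bE_S(J\pm\Delta u)^2=\bE_SJ^2+\bE_S(\Delta u)^2\quad\text{in }[0,+\infty].
\label{pyth}
\end{equation}
Take $J=T(\hat F_T(x)-F_S(x))$ and integrate in $x$. The choice $u=G_x$ and Lemma \ref{lem} give the first line of \eqref{risks}. The choice $u=H_{x,S}$ and \eqref{edf} give the second.

For $u$ as in \eqref{ito} and $g=Su'+\frac12\sigma^2u''$ we have $\Delta u-J=\int_0^T(\sigma u')(X_t)\,\de W_t$. Thus \eqref{pyth} also yields
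\begin{equation}
\bE_S(\Delta u)^2\le T\,\bE_S(\sigma u')^2(\xi).
\label{incr}
\end{equation}
Let $\eta_n:\bR\to[0,1]$ be Lipschitz, equal to $0$ on $[-n,n]$ and to $1$ outside $[-n-1,n+1]$. Put $u_{x,n}(y)=\int_0^y(\eta_nH_{x,S}')(v)\,\de v$. Since $|H_{x,S}'|\le2/(\sigma^2f_S)$, the difference $H_{x,S}(y)-u_{x,n}(y)$ is bounded in $(x,y)$ for each $n$. As $\nu$ is finite, \eqref{incr} applied to $u_{x,n}$ shows that
$$
\limsup_{T\to\infty}T^{-1/2}\|\Delta H_{x,S}\|_S\le\|(\eta_n\sigma H_{x,S}')(\xi)\|_S .
$$
The right-hand side tends to $0$ as $n\to\infty$, by dominated convergence. Hence $\rho_T(\hat F_T,F_S)\to\rho_*(S)$.

Finally, let $\delta$ be small enough for $\mQ_1$ and $\mQ_3$. By \eqref{risks}, for every $S_1\in V_\delta$,
$$
\rho_T(\hat F_T,F_{S_1})\le\sup_{S\in V_\delta}\rho_T(\tilde F_T,F_S)
\le\sup_{S\in V_\delta}\rho_*(S)+\frac4T\sup_{S\in V_\delta}\|G_x(\xi)\|_S^2 .
$$
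Let $T\to\infty$ and then take the supremum over $S_1$. This shows that the middle term tends to $\sup_{V_\delta}\rho_*$, and continuity at $S_*$ finishes the proof.
\end{proof}

Negri (2006) asks which of the many efficient estimators is efficient at the second order. The first line of \eqref{risks} shows that, for every $T$, the empirical distribution function is at least as good as every estimator \eqref{est}. It says nothing about estimators outside this class.

\section{Examples}

The first example illustrates Lemma \ref{lem}. The second shows that $\mQ_2$ does not follow from the other hypotheses.

\begin{example}
Let $\sigma=1$ and $h=1$, and write $a_+=\max(a,0)$. Then $R_x(y)=2(x-y)_+$ and $N_x=0$, and Lemma \ref{lem} reads
$$
\frac2T\int_0^T(x-X_t)_+\,\de X_t=\hat F_T(x)+\frac{(x-X_0)_+^2-(x-X_T)_+^2}{T}.
$$
\end{example}

\begin{example}
Let $\sigma^2(y)=(1+y^2)^{4/5}$, $h(y)=e^y$ and $\nu\ne0$. Let $\mS$ be the class of bounded drifts and $S_*=0$. The integral $I=\int_\bR\sigma^{-2}(v)\,\de v$ is finite, and $|\log p_S|\le2\delta I$ for $S\in V_\delta$. So $\mathcal{ES}$ and $\mathcal{RP}$ hold, and the ratios $f_S/f_0$, $F_S/F_0$ and $(1-F_S)/(1-F_0)$ lie between $e^{-4\delta I}$ and $e^{4\delta I}$. We have
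$$
H_{x,S}'(y)=\frac{2F_S(x\wedge y)\big(1-F_S(x\vee y)\big)}{\sigma^2(y)f_S(y)},\qquad \sigma^2f_0=\frac1I .
$$
Thus $0<H_{x,0}'(y)\le C(1+|y|)^{-3/5}$ with $C$ independent of $x$. It follows that $0<\rho_*(0)<\infty$, and that $|\log(\rho_*(S)/\rho_*(0))|\le20\delta I$ on $V_\delta$. This gives $\mQ_1$ and the continuity of $\rho_*$ at $0$. By Fubini's theorem,
$$
\sup_y|G_x(y)|\le2\int_{-\infty}^xe^z\int_z^x\frac{e^{-v}}{\sigma^2(v)}\,\de v\,\de z=2\int_{-\infty}^x\frac{\de v}{\sigma^2(v)}\le2I,
$$
so $\mQ_3$ holds. By Theorem \ref{exact}, $\tilde F_T$ is asymptotically efficient at $0$. However, for each $x$ the function $H_{x,0}(y)$ grows like $y^{2/5}$ as $y\to+\infty$, while $f_0(y)$ decays like $y^{-8/5}$. Hence $\bE_0H_{x,0}(\xi)^2=\infty$, and $\mQ_2$ fails.
\end{example}

\section*{References}

\back It\^o, K., McKean, H.P. (1965), {\sl Diffusion Processes and Their Sample Paths}, (Springer, Berlin).

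\back Kipnis, C., Varadhan, S.R.S. (1986), Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions, {\sl Comm. Math. Phys.}, {\bf 104}, 1--19.

\back Kutoyants, Y.A. (1997), Efficiency of the empirical distribution for ergodic diffusion, {\sl Bernoulli}, {\bf 3}, 445--456.

\back Kutoyants, Y.A. (2004), {\sl Statistical Inference for Ergodic Diffusion Processes}, (Springer, London).

\back Kutoyants, Y.A., Negri, I. (2001), On $L_2$ efficiency of an empiric distribution for ergodic diffusion processes, {\sl Teor. Veroyatnost. i Primenen.}, {\bf 46}, 164--169; English version in {\sl Theory Probab. Appl.}, {\bf 46} (2002), 140--146.

\back Kutoyants, Y.A., Yoshida, N. (2007), Moment estimation for ergodic diffusion processes, {\sl Bernoulli}, {\bf 13}, 933--951.

\back Lyons, T.J., Zheng, W. (1988), A crossing estimate for the canonical process on a Dirichlet space and a tightness result, {\sl Ast\'erisque}, {\bf 157--158}, 249--271.

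\back Negri, I. (1998), Stationary distribution function estimation for ergodic diffusion process, {\sl Stat. Inference Stoch. Process.}, {\bf 1}, 61--84.

\back Negri, I. (2006), Efficiency of a class of unbiased estimators for the invariant distribution function of a diffusion process, arXiv:math/0609590; journal version in {\sl Comm. Statist. Theory Methods}, {\bf 39} (2010). Our references are to the arXiv version.

\back Revuz, D., Yor, M. (1999), {\sl Continuous Martingales and Brownian Motion}, 3rd ed., (Springer, Berlin).

\end{document}
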